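# The Arithmetic of Trust: Diffuse Policy Recommendation to a Follower with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a leader-follower game with policy recommendation, the follower blends her quantal response with the leader's advice. For tabular games with $n$ follower actions and a fixed number of leader actions, Anonymous (2026) learns the quantal Stackelberg equilibrium with regret $\widetilde O(n^2\sqrt T)$. We determine how much of this dependence on $n$ is necessary.

Fix the number of leader actions and the follower's known rationality $\eta$ and trust $\tau>0$. Suppose no action is recommended with probability above $1/N$, where $1\le N\le e^{-2\eta}n$. Up to powers of $\log T$, the minimax regret of the leader's commitments is

$$\sqrt T+\max_{k\ge1}\left|\binom{\tau\eta}{k}\right|\tanh^k\!\Big(\frac{\eta}{4(1+\tau\eta)}\Big)\min\{T,N^{k/(k+1)}\}.$$

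The same holds for absolute regret if the leader knows her own rewards. For $T\ge N$, the second term has order $N^{\tau\eta/(1+\tau\eta)}$ when $\tau\eta$ is an integer, and is $N^{1-o(1)}$ otherwise. The lower bound applies, with $N$ proportional to $n$, to every algorithm that recommends quantal responses. On a continuum of follower actions with arbitrary bounded rewards, the minimax regret is linear for every $\tau>0$ but is $\widetilde O(\sqrt T)$ for $\tau=0$.

## 1 INTRODUCTION

A leader who advises a follower changes the behavior from which she has to learn. Anonymous (2026) models this by letting the leader announce a commitment $\pi$ together with a recommendation $y$. The follower balances her reward against an entropy bonus of weight $1/\eta$ and a penalty of weight $\tau$ for departing from $y$. The benchmark is the quantal Stackelberg equilibrium (QSE), which is defined by what the follower would do without advice.

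The algorithm of that paper, PROM, has absolute regret and incentive compatibility violation (ICV) of order $\widetilde O(d^2\sqrt T)$. In a tabular game with $m$ leader actions and $n$ follower actions, $d=mn$. The paper also conjectures that its guarantees may fail for continuous action spaces.

We ask what a large follower action space costs when $m$ is fixed. Without advice it costs nothing, because the leader's rewards are unbiased estimates of the value of her commitment. With advice, the quantal response is a normalized power of the observed response, with exponent $1+\tau\eta$. An integer power can be estimated by counting repeated actions long before most actions have appeared. A fractional power has to be approximated, and each further degree of approximation requires rarer repetitions.

The regret is therefore far from monotone in $\tau$. Take $\eta=1$ and $n\ge e^2T$, and cap recommended probabilities at $1/T$. The minimax regret of the commitments is $\widetilde\Theta(T^{1/2})$ at $\tau=1$ and $\widetilde\Theta(T^{2/3})$ at $\tau=2$. At $\tau=1/2$ and $\tau=3/2$ it is $T^{1-o(1)}$.

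**Challenges** (1) *Adaptivity*: the leader can provoke repetitions by recommending actions she has already seen, so lower bounds for independent samples do not apply directly. (2) *Accuracy*: regret accumulates over all accuracy levels. The two bounds must share the exact geometric rate of polynomial approximation, on an interval whose location is unknown. (3) *Control*: the leader must search over mixed commitments while keeping her payoff near the equilibrium value.

**Contributions** All results fix $m$ and assume known $\eta$ and $\tau$.

1. *Lower bound* (Theorem 6.1). We bound the regret of every algorithm that caps recommended probabilities at $1/N$. This covers PROM, with $N$ proportional to $n$.
2. *Matching algorithm* (Theorem 6.2). For $N\le e^{-2\eta}n$, the bound is attained up to logarithms for commitment regret, and for absolute regret if the leader knows her rewards. The ICV regret is $\widetilde O(\sqrt{nT})$.
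3. *Unknown leader rewards* (Theorem 6.4). For $N=e^{-2\eta}n$ and fixed $\tau>0$, the minimax absolute regret is then $\widetilde\Theta(\sqrt T+\min\{T,n\})$, whether or not $\tau\eta$ is an integer.
4. *Continuous actions* (Theorem 6.5). With arbitrary bounded rewards and $\tau>0$, every algorithm has linear worst-case regret.

## 2 RELATED WORK

Chen et al. (2023) gave regret bounds for learning a QSE from the follower's actions, and Anonymous (2026) added recommendations. For linear games without recommendations, Zhang (2026) obtains the minimax leading term, which is $\widetilde O(d\sqrt T)$ at horizon one. The additive cost there is polynomial for each fixed number of follower actions. Bergerault et al. (2026) study the quality of a final commitment, and Boudart et al. (2025) give minimax rates for multinomial logistic bandits. In these works other than Anonymous (2026), the learner samples the response that defines the benchmark, so the cost studied here does not arise.

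The contrast between integer and fractional powers is due to Acharya et al. (2017), the closest statistical precedent. They show that estimating Rényi entropy of order $\alpha>1$ takes about $n^{1-1/\alpha}$ samples for integer $\alpha$, and nearly $n$ otherwise. Adibi & Krysta (2026) and Wang (2026) sharpen these bounds. Those results concern independent samples and the worst case over all distributions. Our weights have bounded ratios and our samples are reweighted adaptively, so both bounds need different arguments. The sampling model is related to conditional sampling (Canonne et al., 2015; Chakraborty et al., 2016), restricted to large conditioning sets.

We use polynomial approximation and moment matching as in Lepski et al. (1999), Jiao et al. (2015) and Wu & Yang (2016). The idea that matching moments hides a distribution until high-order repetitions occur appears in Raskhodnikova et al. (2009). We also use exponential latent variables for choice models (Caron & Doucet, 2012), barycentric spanners (Awerbuch & Kleinberg, 2008), and elimination with approximate features (Lattimore et al., 2020).

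## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 THE GAME AND THE RESPONSE MODELS

The action sets $\mathcal A$ and $\mathcal B$ have sizes $m,n\ge2$. The rewards $u,r:\mathcal A\times\mathcal B\to[0,1]$ of the leader and the follower are arbitrary. Write $u^\pi(b)=\sum_a\pi(a)u(a,b)$, and define $r^\pi$ likewise. Put

$$\gamma=\tau\eta,\quad \kappa=1+\gamma,\quad \varepsilon=\eta/\kappa,\quad W=e^{\varepsilon},\quad w^\pi(b)=e^{\varepsilon r^\pi(b)}\in[1,W].$$

The quantal response and the response to a recommendation $y$ (Anonymous, 2026, equations (5) and (6)) are

$$\mu^\pi\propto(w^\pi)^\kappa,\qquad \nu^{\pi,y}\propto y^{\gamma/\kappa}\,w^\pi.\tag{1}$$

In round $t$ the leader chooses $\pi_t\in\Delta(\mathcal A)$ and a fully supported $y_t\in\Delta(\mathcal B)$. Actions $a_t\sim\pi_t$ and $b_t\sim\nu^{\pi_t,y_t}$ are drawn independently, and she observes $a_t$, $b_t$ and $u(a_t,b_t)$. She knows $\eta$, $\tau$ and the horizon $T\ge2$, but not $r$. Each result says whether she knows $u$.

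### 3.2 REGRETS

Let $f(\pi)=\sum_bu^\pi(b)\mu^\pi(b)$ and $J(\pi,y)=\sum_bu^\pi(b)\nu^{\pi,y}(b)$. The QSE value is $J^*=\max_\pi f(\pi)$. Define

$$\mathrm{Reg}^{\rm com}=\sum_{t\le T}\big(J^*-f(\pi_t)\big),\qquad \mathrm{Reg}^{\rm abs}=\sum_{t\le T}|J^*-J(\pi_t,y_t)|,$$

$$\mathrm{Reg}^{\rm ICV}=\sum_{t\le T}\mathrm{TV}(y_t,\nu^{\pi_t,y_t}).$$

The *commitment regret* $\mathrm{Reg}^{\rm com}$ is the criterion of Chen et al. (2023). It measures how close the announced policies are to a QSE. The other two are the criteria of Anonymous (2026).

**Conventions** Unless stated otherwise, $0<\tau\le\bar\tau$, and the positive constants $c,C$ depend only on $m,\eta,\bar\tau$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors $C(\log T)^C$. They hide no dependence on $n$ or $N$.

## 4 DIFFUSE RECOMMENDATIONS AND THE POWER TRANSFORM

**Definition 4.1** (Diffuse algorithm). For $1\le N\le n$, an algorithm is *$N$-diffuse* if $y_t(b)\le1/N$ for all $t$ and $b$.

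Every algorithm is $1$-diffuse. A quantal response has entries at most $e^\eta/n$. Hence an algorithm that recommends quantal responses, as both schemes of PROM do, is $\max\{1,e^{-\eta}n\}$-diffuse.

**The power transform** Let $q\propto y^{\gamma/\kappa}$ be normalized. We call it the *proposal*. The leader knows $q$, and (1) gives

$$x:=\nu^{\pi,y}/q\propto w^\pi,\qquad x\in[1/W,W],\qquad \mu^\pi\propto x^\kappa.\tag{2}$$

Since $\sum_by(b)^{\gamma/\kappa}\ge(\max y)^{-1/\kappa}$, we also have

$$\max_bq(b)\le\max_by(b).\tag{3}$$

For algorithms that recommend quantal responses, the commitment and absolute regrets differ by at most $C\,\mathrm{Reg}^{\rm ICV}$.

**Proposition 4.2.** *If $y$ is a quantal response for some rewards in $[0,1]$, then*

$$|J(\pi,y)-f(\pi)|\le(1+2\kappa e^{2\eta})\,\mathrm{TV}(y,\nu^{\pi,y}).$$

*Proof.* The ratio $\rho=\nu^{\pi,y}/y$ satisfies $\rho\le W^2$ and $\mu^\pi\propto y\rho^\kappa$. Thus $\mathrm{TV}(y,\mu^\pi)\le\mathbb E_y|\rho^\kappa-1|\le\kappa e^{2\eta}\,\mathbb E_y|\rho-1|$. Now apply the triangle inequality. $\square$

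**The rate** Let $\omega=\tanh(\varepsilon/4)$ and $\beta_k=|\binom\gamma k|\omega^k$, and define

$$\Psi(N,T)=\sqrt T+\max_{k\ge1}\ \beta_k\min\{T,N^{k/(k+1)}\}.\tag{4}$$

Note that $|\binom\gamma k|\le2^{\lceil\gamma\rceil}$. Roughly, it takes $N^{k/(k+1)}$ rounds to see some action $k+1$ times. Until then only $k$ moments of $x$ are visible, and they determine the equilibrium value only to accuracy about $\beta_k$.

## 5 METHODOLOGY

Let $L=\lceil C_0\log T\rceil$, where the constant $C_0$ is large enough.

### 5.1 MENUS AND VALUE ESTIMATION

We recommend $y\propto\xi^\kappa\mathbf 1_S$ for a *menu* $S\subseteq\mathcal B$ of size $s$ and a *tilt* $\xi\in[1/W,W]^S$. On $S$,

$$y\le e^{2\eta}/s,\qquad q\propto\xi^\gamma,\qquad q\ge e^{-2\eta}/s.\tag{5}$$

To obtain full support, we mix in a uniform component so small that every response and every ICV changes by at most $T^{-3}$. This is possible because $\gamma>0$, and it preserves diffuseness. By coupling, the analysis may ignore it.

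Write $\langle g\rangle$ for the average of $g$ over $S$. We estimate

$$f_S(\pi)=\langle u^\pi x^\kappa\rangle/\langle x^\kappa\rangle$$

by replacing $x^\gamma$ with a polynomial and estimating its monomials from repeated actions. Lemma C.1 gives the estimator, which does not require knowledge of $u$.

### 5.2 UPDATING THE TILT

After an epoch of $2h$ rounds at a fixed $(\pi,y)$, let $\hat x^{(1)}$ and $\hat x^{(2)}$ be the empirical action frequencies in its two halves, divided by $q$. If $h\ge s$, let $\underline x$ and $\overline x$ be $\hat x^{(1)}\mp L\sqrt{s/h}$, clipped to $[1/W,W]$. Otherwise let $\underline x=1/W$ and $\overline x=W$.

If $u$ is unknown, the next tilt is $\underline x$.

If $u$ is known, let $v\in[0,1]$ be the current estimate of $J^*$. Let $\xi_1$ equal $\overline x$ where $u^\pi>v$ and $\underline x$ elsewhere, and let $\xi_0$ make the opposite choices. Define $\xi_\alpha$ by $\xi_\alpha^\gamma=\alpha\xi_1^\gamma+(1-\alpha)\xi_0^\gamma$. The next tilt is the $\xi_\alpha$ that minimizes $|\langle(u^\pi-v)\xi_\alpha^\gamma\hat x^{(2)}\rangle|$ over $\alpha\in[0,1]$.

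### 5.3 PHASED ELIMINATION

Lemma C.3 gives a known map $\varphi:\Delta(\mathcal A)\to\mathbb R^D$, with $D=O(\log^mT)$, such that $f$ is within $1/T$ of a linear function of $\varphi$. Every finite set of commitments contains a *spanner*: at most $D$ elements whose features generate all the others with coefficients in $[-1,1]$. A basis of maximal volume has this property by Cramer's rule. Put $\epsilon_H=L^5\Psi(N,H)/H$.

---

**Algorithm 1** Elimination with repetition counts

1. Let $\Pi$ be a finite $1/T$-net of $\Delta(\mathcal A)$ and let $v=0$. For $H=2,4,8,\dots$, repeat steps 2–4, stopping after $T$ rounds.
2. Choose a spanner of $\Pi$, and set $s=\min\{n,\max\{\lceil e^{2\eta}N\rceil,\lfloor H/L^3\rfloor\}\}$.
3. For each $\pi$ in the spanner, play a *block*. Draw a uniformly random menu of size $s$. Commit to $\pi$ for epochs of lengths $2,4,\dots,H$, starting with $\xi=1$ and updating as in Section 5.2. Estimate $f_S(\pi)$ from the last epoch.
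4. Extend the estimates to $\Pi$ using the spanner coefficients. Delete the commitments whose estimate is more than $6D\epsilon_H$ below the largest. Set $v$ to the largest estimate, clipped to $[0,1]$.

---

## 6 MAIN RESULTS

The proofs are in Appendices A–D.

### 6.1 THE MINIMAX RATE

**Theorem 6.1** (Lower bound). *Let $1\le N\le n$, $k\ge1$ and $\star\in\{\mathrm{com},\mathrm{abs}\}$. Every $N$-diffuse algorithm, even one that knows $u$, satisfies*

$$\sup_{u,r}\mathbb E\,\mathrm{Reg}^\star\ge c\Big(\sqrt T+\frac{\beta_k}{k}\min\{T,N^{k/(k+1)}\}\Big).$$

*In particular, the left side is at least $c\,\Psi(N,T)/\log T$.*

**Theorem 6.2** (Upper bound). *Let $1\le N\le\max\{1,e^{-2\eta}n\}$. Algorithm 1 is $N$-diffuse, and with probability at least $1-1/T$,*

$$\mathrm{Reg}^{\rm com}=\widetilde O(\Psi(N,T)),\qquad \mathrm{Reg}^{\rm ICV}=\widetilde O(\sqrt{nT}).$$

*These bounds do not require knowledge of $u$. If $u$ is known, then also $\mathrm{Reg}^{\rm abs}=\widetilde O(\Psi(N,T))$.*

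Let $\mathfrak R$ be the minimax expected regret of $N$-diffuse algorithms. It may denote commitment regret, with $u$ known or unknown, or absolute regret with $u$ known.

**Corollary 6.3** (Integer and fractional trust). *Let $1\le N\le\max\{1,e^{-2\eta}n\}$. Then $\mathfrak R=\widetilde\Theta(\Psi(N,T))$. With constants that may also depend on $\tau$:*

*(i) If $\tau\eta$ is a positive integer, then $\mathfrak R=\widetilde\Theta\big(\sqrt T+\min\{T,N^{\tau\eta/(1+\tau\eta)}\}\big)$.*

*(ii) If $\tau\eta$ is not an integer and $T\ge N$, then*

$$\mathfrak R=\widetilde\Theta\Big(\sqrt T+N\exp\big(-2\sqrt{\log\coth(\varepsilon/4)\cdot\log N}\,\big)\Big).$$

*(iii) If $\tau\eta$ is not an integer and $T\le N^{1-\delta}$ for a fixed $\delta>0$, then $\mathfrak R\ge c_\delta T$.*

Thus the factor $n^2$ can be replaced by an additive term. At $N=1$ even that term disappears, so a leader who may concentrate her advice pays nothing for $n$. A leader who recommends quantal responses pays at least $c\,\Psi(n,T)/\log T$.

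The constants in both theorems are uniform over $\tau\in(0,\bar\tau]$, so (4) also describes the transition between the two cases. As $\tau\eta$ approaches an integer $j$, every coefficient $\beta_k$ with $k>j$ vanishes linearly.

### 6.2 UNKNOWN LEADER REWARDS AND CONTINUOUS ACTIONS

A leader who does not know $u$ can identify a good commitment at the rate above. Earning its equilibrium value takes longer, because she must also learn which actions to promote.

**Theorem 6.4** (Absolute regret with unknown $u$). *Fix $\tau>0$ and let $N=e^{-2\eta}n\ge1$. If $u$ is unknown, the minimax expected absolute regret of $N$-diffuse algorithms is $\widetilde\Theta(\sqrt T+\min\{T,n\})$, with constants that may depend on $\tau$.*

Finally, let $\mathcal B=[0,1]$. Recommendations are positive probability densities, the responses are given by (1), and $u,r$ are arbitrary measurable functions with values in $[0,1]$.

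**Theorem 6.5** (Continuous actions). *In this model, every algorithm, even one that knows $u$, has worst-case expected commitment regret and absolute regret at least $c\tau T$. For $\tau=0$, both can be made $\widetilde O(\sqrt T)$ without knowing $u$.*

No bound on the recommended densities is assumed. The theorem confirms the conjecture of Anonymous (2026, Appendix E.1) in the sense that the tabular guarantee has no continuous analogue. Their conversion from signed regret and ICV regret to absolute regret does extend when quantal responses are recommended, because the proof of Proposition 4.2 also works for densities.

## 7 CONCLUSION

Advice turns the QSE value into a ratio of power sums of order $1+\tau\eta$. For a fixed number of leader actions, this determines the cost of diffuse recommendation up to logarithms.

Our logarithmic factors have exponents that grow with $m$, and we have not optimized the dependence on $\eta$ or the running time. We make no optimality claim for the ICV bound, which is trivial when $T\le n$. The lower bounds use unstructured rewards and do not apply to low-dimensional feature models.

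## A APPROXIMATING A POWER

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, transported affinely from $[-1,1]$ to $[1,W]$. The origin corresponds to $-\coth(\varepsilon/2)=-(\omega+\omega^{-1})/2$, so

$$|\mathcal T_k(0)|=\tfrac12(\omega^{-k}+\omega^k)\in[\tfrac12\omega^{-k},\omega^{-k}].\tag{6}$$

For a polynomial $p$, let $\|p\|_j=\max_{[1/W,W]}|p^{(j)}|/j!$.

**Lemma A.1.** *Let $k\ge1$.*

*(a) There are distributions $P,P'$ on $[1,W]$ with equal moments up to order $k$ and $\int x^\kappa dP-\int x^\kappa dP'\ge c\beta_k/k$.*

*(b) For $\lambda\in[1/W,1]$, let $p_\lambda$ be the polynomial of degree less than $k$ that interpolates $x^\gamma$ at the zeros of $\mathcal T_k(\cdot/\lambda)$. For $x\in[1/W,W]$ and $0\le j<k$,*

$$|x^\gamma-p_\lambda(x)|\le C\beta_k|\mathcal T_k(x/\lambda)|,\qquad \|p_\lambda\|_j\le C^{j+1}\beta_j+C^k\beta_k.$$

*Proof.* Take positive nodes $x_0,\dots,x_j$, and let $X$ be their convex combination with weights uniform on the simplex. The Hermite–Genocchi formula says that the divided difference of a smooth function $g$ at these nodes is $\mathbb E g^{(j)}(X)/j!$. For $g=x^\alpha$ this is $\binom\alpha j\mathbb EX^{\alpha-j}$. The case $\alpha=-1$ gives $\mathbb EX^{-1-j}=1/\prod_i x_i$. Hence, for some $\zeta$ in the convex hull of the nodes,

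$$[x_0,\dots,x_j]\,x^\alpha=\binom\alpha j\frac{\zeta^{\alpha+1}}{x_0\cdots x_j}.\tag{7}$$

(a) Take as nodes the $k+2$ points of $[1,W]$ where $\mathcal T_{k+1}=\pm1$. The weights of their divided difference alternate in sign, as do the values of $\mathcal T_{k+1}$. The absolute weights therefore sum to the leading coefficient $\ell$ of $\mathcal T_{k+1}$. The weights annihilate polynomials of degree at most $k$. Their positive and negative parts, multiplied by $2/\ell$, are thus distributions with equal moments up to order $k$.

The nodes interlace the zeros of $\mathcal T_{k+1}$, so $\ell\prod_ix_i\le W|\mathcal T_{k+1}(0)|$. By (6) and (7), the moments of order $\kappa$ differ by at least

$$\frac2W\Big|\binom{\kappa}{k+1}\Big|\omega^{k+1}=\frac{2\kappa\omega}{W(k+1)}\beta_k.$$

Name the two distributions so that the difference is positive.

(b) Let $z_1,\dots,z_k\in[1/W,W]$ be the interpolation nodes. Newton's remainder formula and (7) give

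$$x^\gamma-p_\lambda(x)=\binom\gamma k\frac{\zeta^\kappa}{x}\prod_i\frac{x-z_i}{z_i}.$$

The product has modulus $|\mathcal T_k(x/\lambda)/\mathcal T_k(0)|$, which proves the first bound.

By Rolle's theorem, the $j$-th derivative of $x^\gamma-p_\lambda$ has $k-j$ zeros in $[1/W,W]$. Its modulus on this interval is therefore at most $W^{k-j}\max|(x^\gamma)^{(k)}|/(k-j)!$. After division by $j!$, this is at most $\binom kjC^k|\binom\gamma k|$. Also $|(x^\gamma)^{(j)}|/j!\le C^{j+1}|\binom\gamma j|$. Since $\omega\ge c$, enlarging $C$ gives the second bound. $\square$

## B PROOF OF THEOREM 6.1

### B.1 ADAPTIVE PROPOSALS REVEAL FEW MOMENTS

Consider a learner who repeatedly chooses $q\in\Delta(\mathcal B)$ with $\max q\le1/N$, and then observes $b$ with probability proportional to $q(b)w_b$.

**Lemma B.1.** *Under two priors, let the weights $w_b\in[1,W]$ be independent, with laws $P_b$ and $P_b'$ that have equal moments up to order $k\ge1$. If $H\le10^{-5}W^{-2}N^{k/(k+1)}$, the two laws of the first $H$ rounds are within total variation $1/2$.*

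*Proof.* Fix the learner's random seed. Give each action $b$ a clock that rings at rate $q(b)w_b$, where $q$ is the current proposal, and let each ring end a round. This reproduces the protocol. Reveal all rings up to time $\sigma=10^{-3}W^{-2}N^{k/(k+1)}$.

At a given time, let $j_b$ be the number of rings of $b$ so far. Let the *exposure* $\Lambda_b$ be the time integral of $q(b)$. Throughout, $\Lambda_b\le h:=\sigma/N\le1/W$.

**Step 1: the divergence.** The likelihood is proportional to $\prod_bw_b^{j_b}e^{-\Lambda_bw_b}$, so the posterior remains a product. Put $M_b(j,\Lambda)=\int w^je^{-\Lambda w}dP_b$. The posterior mean of $w_b$ is

$$\hat w_b=M_b(j_b+1,\Lambda_b)/M_b(j_b,\Lambda_b).$$

Define $M_b'$ and $\hat w_b'$ likewise. The likelihood ratio of the two mixtures is $\prod_bM_b(j_b,\Lambda_b)/M_b'(j_b,\Lambda_b)$.

The process $\log M_b(j_b,\Lambda_b)$ jumps by $\log\hat w_b$ at a ring of $b$, and otherwise decreases at rate $q(b)\hat w_b$. Under the first mixture, $b$ rings with intensity $q(b)\hat w_b$. Since $\hat w_b'\ge1$,

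$$\mathrm{KL}=\mathbb E\int_0^\sigma\sum_bq(b)\Big(\hat w_b\log\frac{\hat w_b}{\hat w_b'}-\hat w_b+\hat w_b'\Big)\le\mathbb E\int_0^\sigma\sum_bq(b)(\hat w_b-\hat w_b')^2.$$

**Step 2: matching moments.** For $j\le k$, expand $e^{-\Lambda w}$ to order $k-j$. The polynomial terms cancel, leaving

$$|M_b(j,\Lambda)-M_b'(j,\Lambda)|\le2W^{k+1}h^{k+1-j}.$$

As $M_b\ge e^{-1}$, we get $|\hat w_b-\hat w_b'|\le4eW^{k+1}h^{k-j_b}$ when $j_b<k$. The difference is always at most $W$. In all cases, therefore,

$$(\hat w_b-\hat w_b')^2\le11W^{k+2}h^{(k-j_b)_+}.$$

**Step 3: repetitions are rare.** Let $Z_j$ be the total exposure that actions accumulate while they have at least $j$ rings. Then $Z_0=\sigma$. The expected number of actions that reach $j+1$ rings is at most $W\,\mathbb EZ_j$, and each has exposure at most $h$. By induction, $\mathbb EZ_j\le\sigma(Wh)^j$. Consequently

$$\mathrm{KL}\le11W^{k+2}\sum_{j=0}^kh^{k-j}\,\mathbb EZ_j\le11(k+1)W^{2k+2}\sigma h^k=11(k+1)10^{-3(k+1)}.$$

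The total ring rate is at least one. By Markov's inequality, under either prior the $H$-th ring comes after time $\sigma$ with probability at most $H/\sigma\le1/100$. Pinsker's inequality completes the proof. $\square$

### B.2 THE HARD GAMES

Choose disjoint sets $B_1,B_2\subset\mathcal B$ of size $\lfloor n/2\rfloor$, and put $\rho=\lfloor n/2\rfloor/n\in[1/3,1/2]$. Let $u(i,\cdot)=\mathbf 1_{B_i}$ for $i=1,2$, and let the other rows of $u$ vanish. Let $r(a,b)=\varepsilon^{-1}\log w_b$ with $w_b\in[1,W]$. Then $\mu\propto w^\kappa$ does not depend on $\pi$, and $J^*=\max_i\mu(B_i)$. Let $R$ be the algorithm's worst-case expected value of $\mathrm{Reg}^\star$.

**Step 1: $R\ge c\sqrt T$.** For $z\in\{-\xi,0,\xi\}$ with $\xi\le\varepsilon/2$, take $w=\exp(\varepsilon/2+z\mathbf 1_{B_1}-z\mathbf 1_{B_2})$.

For fixed $(\pi,y)$, both $f(\pi)$ and $J(\pi,y)$ have second derivative in $z$ bounded by $C$. Their second differences over the three games are thus at most $C\xi^2$ in modulus. In contrast, $J^*=\rho$ at $z=0$ and $J^*\ge\rho+\rho\kappa\xi-C\xi^2$ at $z=\pm\xi$. For small $\xi$, the one-round regrets of any $(\pi,y)$ in the three games therefore sum to at least $c\xi$.

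The divergence between the responses at $0$ and at $\pm\xi$ is at most $\xi^2/2$ per round. Take $\xi=c'/\sqrt T$ with $c'$ small. The three laws of the history then dominate a common measure of mass $1/2$. Integrating against it gives $3R\ge c\xi T/2$.

**Step 2: three priors.** Take $P,P'$ from Lemma A.1(a). Put $M=\int x^\kappa dP'$ and $\Delta=\int x^\kappa dP-M$. Under $\mathbb P_0$, all weights are independent with law $P'$. Under $\mathbb P_i$, for $i=1,2$, the weights in $B_i$ have law $P$ instead. Let

$$H=\min\{T,\lfloor10^{-5}W^{-2}N^{k/(k+1)}\rfloor\}\le n.$$

If $H=0$, Step 1 already gives the claimed bound, so assume $H\ge1$. By (3) and Lemma B.1, the laws of the first $H$ rounds are pairwise within total variation $1/2$.

Each $\mu(B_i)$ is a ratio of two averages of bounded independent variables, with denominator at least one. It is therefore within $C/\sqrt n$ in $L^1$ of the ratio of their means. Under $\mathbb P_0$ this ratio is $\rho$ for both sets. Under $\mathbb P_i$ it is $\rho+\delta$ for $B_i$ and at most $\rho$ for the other set, where

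$$\delta=\frac{\rho(1-\rho)\Delta}{M+\rho\Delta}\ge\frac{c\beta_k}{k}.$$

**Step 3: commitment regret.** Let $\bar\pi$ be the average of the first $H$ commitments. We have $J^*-f(\pi)\ge(1-\pi(1))(\mu(B_1)-\mu(B_2))$, and symmetrically with the indices exchanged. Hence

$$2R\ge H\delta\big(\mathbb E_1[1-\bar\pi(1)]+\mathbb E_2[\bar\pi(1)]\big)-CH/\sqrt n\ge H\delta/2-C\sqrt H.$$

**Step 4: absolute regret.** Let $\bar U$ be the average of the first $H$ observed rewards. Martingale orthogonality gives $\mathbb E|\bar U-J^*|\le R/H+H^{-1/2}$ under each prior. The total variation bound gives

$$\mathbb E_0|\bar U-\rho|+\mathbb E_1|\bar U-\rho-\delta|\ge\delta/2.$$

Again $2R\ge H\delta/2-C\sqrt H$.

In both cases Step 1 absorbs the term $C\sqrt H$, so $R\ge cH\delta$. This proves the first claim. The second follows because the terms of (4) with $k>C\log T$ are $O(1)$. $\square$

## C PROOF OF THEOREM 6.2

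"With high probability" means with probability at least $1-T^{-5}$. In the estimation bounds below, the constants $C$ and $K$ do not depend on $C_0$.

### C.1 AUXILIARY LEMMAS

**Lemma C.1** (Value estimation). *Consider $H\le T$ rounds at a fixed $(\pi,y)$ of the form in Section 5.1. There is an estimator of $f_S(\pi)$ whose error, with high probability, is at most $CL^4\Psi(s,H)/H$. If $H\ge L^3s$, the error is at most $CL^2/\sqrt H$.*

*Proof.* The claim is trivial for $H\le L^4$, so assume $H>L^4$. It suffices to estimate $\langle u^\pi x^\kappa\rangle$. The same procedure with every reward replaced by one estimates $\langle x^\kappa\rangle\ge e^{-\eta}$. We truncate that estimate below at $e^{-\eta}$ and divide.

**Step 1: polynomials.** Split the data into $L$ pairs of samples whose sizes are independent Poisson variables of mean $\bar H=H/(4L)$. The data suffice except with probability $e^{-H/6}$.

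In one pair, let $Y_b$ count action $b$ in the first sample. For $p=\sum_jp_jx^j$ of degree at most $L$, put

$$\hat p_b=\sum_jp_j\frac{(Y_b)_j}{(\bar Hq(b))^j},$$

where $(Y)_j$ is the falling factorial. The identity $(Y)_i(Y)_{i'}=\sum_jj!\binom ij\binom{i'}j(Y)_{i+i'-j}$ gives

$$\mathbb E\hat p_b=p(x_b),\qquad \mathrm{Var}\,\hat p_b=\sum_{j\ge1}\frac{p^{(j)}(x_b)^2}{j!}\Big(\frac{x_b}{\bar Hq(b)}\Big)^j\le\sum_{j\ge1}\|p\|_j^2(Lz)^j.\tag{8}$$

Here $z=\max_bx_b/(\bar Hq(b))\le CLs/H$ by (5).

Let $\hat R_b$ be the total reward observed with action $b$ in the second sample, divided by $\bar Hq(b)$. It has mean $u^\pi(b)x_b$ and variance at most $z$. All the variables $\hat R_b,\hat p_b$ are independent. Thus $\langle\hat R\hat p\rangle$ is unbiased for $\langle u^\pi x\,p(x)\rangle$, and

$$\mathrm{Var}(\hat R_b\hat p_b)\le z\|p\|_0^2+(W^2+z)\mathrm{Var}\,\hat p_b.$$

Fix a constant $K\ge1$ large enough for the derivative bounds used below, and put $\vartheta=L^3s/H$. For large $C_0$ we have $K^2Lz\le\vartheta$. So if $\|p\|_j\le K^{j+1}\chi_j$ for all $j$, then

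$$\mathrm{Var}\langle\hat R\hat p\rangle\le\frac Cs\sum_{j=0}^{\deg p}\chi_j^2(\vartheta+\vartheta^{j+1}).\tag{9}$$

Each estimate below is a median over the $L$ pairs. It lies within two standard deviations of the mean except with probability $e^{-L/8}$. We use $O(T)$ such estimates, so a union bound applies.

**Step 2: the case $\vartheta\le1$.** Let $p$ be the Taylor polynomial of $x^\gamma$ at $W$, of degree $L$. Since $|x/W-1|\le1-W^{-2}$, its error is at most $1/T$. Also

$$\|p\|_j\le C\sum_{i\ge j}\binom ij(1-W^{-2})^{i-j}=CW^{2j+2}.$$

By (9) with $\chi_j=1$, the variance is at most $CL\vartheta/s=CL^4/H$. This proves both claims in this case.

**Step 3: the degree when $\vartheta>1$.** Let $k$ be the least integer $k\ge0$ with $H\le L^4s^{k/(k+1)}$. It exists because $H<L^3s$, and $k\ge1$ because $H>L^4$. For $0\le j<k$,

$$\frac{\vartheta^{j+1}}s=\Big(\frac{L^3s^{j/(j+1)}}H\Big)^{j+1}\le\frac{\vartheta^k}{s}\le L^{-k}.\tag{10}$$

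Taking $j=0$ shows that $L^k\le H\le T$, and in particular $k\le L$. The choice of $k$ also gives

$$\beta_k\le L^4\Psi(s,H)/H.\tag{11}$$

Apply (9) to $p_\lambda$ from Lemma A.1(b), with $\chi_j=\beta_j+K^k\beta_k$. For $1\le j<k$, the base of the power in (10) is below one and the exponent is at least two. The variance is therefore at most

$$C\Big[\frac{L^3}H+\sum_{1\le j<k}\Big(\frac{L^3\beta_js^{j/(j+1)}}H\Big)^2+kK^{2k}L^{-k}\beta_k^2\Big]\le C\Big(\frac{L^4\Psi(s,H)}H\Big)^2.$$

The last step uses (11) and $s^{j/(j+1)}\le H$ for $j<k$.

**Step 4: locating the interval.** It remains to choose $\lambda$ with small bias. Let $k'$ be the even number in $\{k-1,k\}$, and put $F(\lambda)=\langle\mathcal T_{k'}(x/\lambda)\rangle$. We have $\|\mathcal T_{k'}(\cdot/\lambda)\|_j\le K^k$. By (8) and (10), the unbiased estimator of $F(\lambda)$ has variance at most $kK^{2k}L^{-k}\le1$. Let $\hat\lambda$ minimize the median estimate over a $1/T$-grid of $[1/W,1]$.

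For $\lambda^*=\min_b x_b\in[1/W,1]$, all values $x_b/\lambda^*$ lie in $[1,W]$. Hence $F(\lambda^*)\le1$. Since $|F'|\le C^k\le T$, some grid point has $F\le2$, and so $F(\hat\lambda)\le6$.

An even Chebyshev polynomial is at least $-1$ on the whole line. It follows that $\langle|\mathcal T_{k'}(x/\hat\lambda)|\rangle\le8$. The Chebyshev recurrence gives $|\mathcal T_k|\le C(1+|\mathcal T_{k'}|)$ on $[1/W,W^2]$. By Lemma A.1(b), the bias of the estimate based on $p_{\hat\lambda}$ is at most $C\beta_k$. Now apply (11). $\square$

**Lemma C.2** (Tilts). *With high probability, the recommendation $y'$ chosen after an epoch of length $2h$ has $\mathrm{TV}(y',\nu^{\pi,y'})=\widetilde O(\sqrt{s/h})$. If $u$ is known, then also*

$$|J(\pi,y')-v|\le C|f_S(\pi)-v|+\widetilde O(h^{-1/2}).$$

*Proof.* With high probability, $\underline x\le x\le\overline x$. This is automatic for $h<s$. For $h\ge s$ it follows from Bernstein's inequality, (5), and a union bound over $s\le T$ actions. The new tilt $\xi$ lies in the same box, and $\nu^{\pi,y'}/y'\propto x/\xi$. This proves the first claim, which is trivial for $h<s$.

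For the second claim, let $G(\alpha)=\langle(u^\pi-v)\xi_\alpha^\gamma x\rangle$. Under the tilt $\xi_\alpha$, the leader's expected reward minus $v$ is $G(\alpha)/\langle\xi_\alpha^\gamma x\rangle$, and the denominator is at least $e^{-\eta}$. Termwise comparison gives

$$G(0)\le\langle(u^\pi-v)x^\kappa\rangle\le G(1).$$

So some $\alpha$ has $|G(\alpha)|\le e^\eta|f_S(\pi)-v|$.

Given the first half of the epoch, the empirical version of $G(\alpha)$ is an unbiased average of $h$ independent terms bounded by $C$. It is affine in $\alpha$. Hoeffding's inequality at $\alpha=0$ and $\alpha=1$ therefore bounds its error by $\widetilde O(h^{-1/2})$ uniformly in $\alpha$. $\square$

**Lemma C.3** (Features). *The function $f$ is $C$-Lipschitz. There is a map $\varphi:\Delta(\mathcal A)\to\mathbb R^D$ with $D=O(\log^mT)$, independent of $u,r,n$, such that $f$ is uniformly within $1/T$ of a linear function of $\varphi$.*

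*Proof.* For $\zeta\in\mathbb C^m$ with $\|\zeta\|_\infty\le1/(2m\eta)$, write

$$f(\pi+\zeta)=\frac{\sum_b\mu^\pi(b)u^{\pi+\zeta}(b)e^{\eta r^\zeta(b)}}{\sum_b\mu^\pi(b)e^{\eta r^\zeta(b)}}.$$

Each exponential is within $2/3$ of one, so $f$ is holomorphic and bounded by $C$ on this polydisc. Cauchy's estimates give the Lipschitz bound. They also show that a Taylor polynomial of degree $O(\log T)$ has error at most $1/T$ on the polydisc of half the radius.

Partition the simplex into $O(1)$ cells, each inside such a smaller polydisc. Let $\varphi$ list the products of cell indicators and monomials. $\square$

### C.2 REGRET ANALYSIS

Diffuseness follows from (5), and is vacuous for $N=1$. There are at most $T$ epochs. By a union bound, all the high-probability events used here and the coupling of Section 5.1 hold together with probability at least $1-1/T$.

In phase $H$, either $S=\mathcal B$ or $s\ge H/(2L^3)$. Hoeffding's inequality for sampling without replacement gives

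$$|f_S(\pi)-f(\pi)|\le CL^2/\sqrt H.\tag{12}$$

Moreover, either $s\le\lceil e^{2\eta}N\rceil$ or $H\ge L^3s$. In both cases, Lemma C.1 and (12) show that each spanner estimate is within $\epsilon_H$ of $f(\pi)$. The extended estimates have error at most $D\epsilon_H+(D+1)/T\le3D\epsilon_H$.

The best point of the net is therefore never deleted. After phase $H$, every survivor satisfies $J^*-f(\pi)\le CD\epsilon_H$, and $|J^*-v|\le CD\epsilon_H$. The next phase has at most $4DH$ rounds, so its commitment regret is at most

$$CD^2H\epsilon_H=\widetilde O(\Psi(N,T)).$$

When $u$ is known, Lemma C.2 and (12) give the same bound on the absolute regret of that phase. Indeed, the terms $\widetilde O(h^{-1/2})$ sum to $\widetilde O(\sqrt H)$ over a block, and its first epoch has two rounds. Lemma C.2 also bounds the ICV regret of a block by $\widetilde O(\sqrt{nH})$.

The first phase costs $O(D)$, and there are $O(\log T)$ phases. Summing proves the theorem. $\square$

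## D REMAINING PROOFS

### D.1 PROOF OF COROLLARY 6.3

Regret is at most $T$, so Theorems 6.1 and 6.2 give $\mathfrak R=\widetilde\Theta(\Psi)$. For integer $\gamma$, we have $\beta_k>0$ exactly when $k\le\gamma$. This gives (i).

For other $\gamma$, we have $\beta_k\asymp k^{-\kappa}\omega^k$. Put $A=\log(1/\omega)=\log\coth(\varepsilon/4)$. Then

$$\omega^{k+1}N^{k/(k+1)}=N\exp\Big(-(k+1)A-\frac{\log N}{k+1}\Big)\le N e^{-2\sqrt{A\log N}}.$$

Equality holds up to a constant factor at $k+1=\max\{2,\lceil\sqrt{\log N/A}\,\rceil\}$. This gives (ii). For (iii), take $k=\lceil1/\delta\rceil$ in Theorem 6.1. $\square$

### D.2 PROOF OF THEOREM 6.4

The upper bound is trivial if $n\ge T$. Otherwise, $O(n\log T)$ rounds with uniform $\pi$ and $y$ reveal every entry of $u$ with high probability. Then apply Theorem 6.2, noting that $\Psi(N,T)\le\sqrt T+Cn$.

For the lower bound, let neither reward depend on $a$. Make each action $b$ independently *good*, with $(u_b,w_b)=(1,W)$, or *bad*, with $(u_b,w_b)=(0,1)$, with equal probability. Then

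$$\mathbb EJ^*\ge\frac{W^\kappa}{1+W^\kappa}-\frac C{\sqrt n}.$$

Use the clocks of Lemma B.1. An action that has not rung has posterior odds $e^{-(W-1)\Lambda_b}\le1$ of being good. An action ringing for the first time is thus good with probability at most $W/(1+W)$. In each of the first $H$ rounds, a previously seen action is played with probability at most $WH/N$. The expected reward in each of these rounds is therefore at most $W/(1+W)+WH/N$.

Take $H=\min\{T,\lfloor c'N\rfloor\}$ with $c'$ small. Since $\kappa>1$, the expected absolute regret is at least $cH-C\sqrt H$. Combine this with the bound $c\sqrt T$ from Theorem 6.1. $\square$

### D.3 PROOF OF THEOREM 6.5

Fix an algorithm, and fix $N$ with $T\le10^{-5}W^{-2}\sqrt N$. For even $n\ge N$, split $[0,1]$ into $n$ equal cells. Use the games of Appendix B.2 with rewards constant on cells, where $B_1$ and $B_2$ are the two halves of the interval.

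Modify the algorithm so that it switches to uniform recommendations as soon as its proposal would give some cell mass above $1/N$. When $r$ is constant, the law of the original history does not depend on $n$. Each of its $T$ proposals is an integrable density, so the probability of a switch tends to zero as $n\to\infty$. For any other $r$, the history has density at most $W^T$ with respect to this law. The modification thus changes the expected regrets by $o(1)$, uniformly in $r$.

Given the cell of the follower's action, its position in the cell has a law that does not depend on $r$. The modified algorithm can therefore be simulated by a learner covered by Lemma B.1. Steps 2–4 of Appendix B.2, with $k=1$ and $H=T$, give $2R\ge c\beta_1T-C\sqrt T-o(1)$. Step 1 applies to densities unchanged and gives $R\ge c\sqrt T$. Letting $n\to\infty$ yields $R\ge c\beta_1T\ge c'\tau T$.

For $\tau=0$ we have $J(\pi,y)=f(\pi)$, so the sample mean of $H$ rewards estimates $f(\pi)$ within $\widetilde O(H^{-1/2})$. Lemma C.3 holds with integrals in place of sums. The elimination argument of Appendix C.2 then gives regret $\widetilde O(\sqrt T)$. $\square$

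## REFERENCES

- J. Acharya, A. Orlitsky, A. T. Suresh, H. Tyagi (2017). Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory* 63. arXiv:1408.1000.
- A. Adibi, P. Krysta (2026). Tight sample bounds for Rényi and min-entropy estimation. arXiv:2607.16966.
- Anonymous (2026). Learning to incentivize on the fly: Leader-follower games with policy recommendation. Manuscript.
- B. Awerbuch, R. Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- A. Bergerault, C. Kone, G. Ramponi (2026). Learning rewards in strategic games. arXiv:2610.21912.
- P. Boudart, P. Gaillard, A. Rudi (2025). Enjoying non-linearity in multinomial logistic bandits: A minimax-optimal algorithm. arXiv:2507.05306.
- C. Canonne, D. Ron, R. Servedio (2015). Testing probability distributions using conditional samples. *SIAM J. Comput.* 44.
- F. Caron, A. Doucet (2012). Efficient Bayesian inference for generalized Bradley–Terry models. *J. Comput. Graph. Stat.* 21.
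- S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah (2016). On the power of conditional samples in distribution testing. *SIAM J. Comput.* 45.
- S. Chen, M. Wang, Z. Yang (2023). Actions speak what you want: Provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085.
- J. Jiao, K. Venkat, Y. Han, T. Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* 61.
- T. Lattimore, C. Szepesvári, G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113.
- S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39.
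- Q. Wang (2026). Settling the sample complexity of Rényi entropy estimation. arXiv:2610.10389.
- Y. Wu, P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.
- W. Zhang (2026). Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752.
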